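\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\LL}{\mathcal L_\beta}
\newcommand{\FF}{\mathcal F_+}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{A Short Convergence Proof for the Partially Feasible Distributed SQO Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the partially feasible distributed sequential quadratic optimization (PFD-SQO) method of Jian, Chen, Tang and Yin for two-block smooth problems with linear constraints. We give a short, self-contained proof of its global convergence, complexity bound, and superlinear and quadratic rates. Taking the componentwise minimum of the two block multipliers turns a split step into a perturbed ordinary SQO step. Global convergence then follows from the closedness of a polyhedral cone, and both rates follow from one monotonicity inequality. The unit step size and the convergence of the whole sequence are consequences of this inequality and need no separate theory. The hypotheses are weaker than the original ones: the rates require neither linear independence nor strict complementarity, and the ordinary second-order sufficient condition replaces the strong one.
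\end{abstract}

\section{Introduction}

The problem studied here is
\begin{equation}\label{P}
\begin{array}{ll}
\min & \Phi(u):=f(x)+\theta(y),\qquad u=(x,y)\in\mathbb R^{n_1}\times\mathbb R^{n_2},\\
{\rm s.t.} & R(u):=Ax+By-b=0,\\
& h(u):=Ex+Fy-q\leqslant0,\\
& x\in\mathcal X:=\{x: l\leqslant Cx\leqslant v\},\quad y\in\mathcal Y:=\{y: s\leqslant Dy\leqslant r\}.
\end{array}
\end{equation}
The functions $f$ and $\theta$ are continuously differentiable and may be nonconvex. The bounds satisfy $l<v$ and $s<r$, and may be infinite.

\subsection{SQO method}

The local theory of SQO methods rests on the condition of Dennis and Mor\'e \cite{DM}. Bonnans \cite{Bo} and Fern\'andez, Izmailov and Solodov \cite{FIS} characterized primal superlinear convergence by a projected form of this condition. The latter paper allows perturbed subproblems and needs only second-order sufficiency, with no constraint qualification. Extensions are given in \cite{Sa,WWH}. These characterizations start from a convergent sequence of full steps. For a line search method, one must still prove that the sequence converges and that full steps are taken.

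Two other known ideas are used below. Burke and Mor\'e \cite{BM} showed that the face of a polyhedron exposed by the negative gradient is identified in finitely many steps, even in degenerate cases. Facchinei \cite{Fa} showed that superlinearly convergent directions of sufficient descent eventually pass the Armijo test with step size one; see \cite{LW} for a recent result of this type. We prove the special cases that we need.

\subsection{Distributed SQO method}

Distributed SQO methods replace the quadratic optimization (QO) subproblem by one smaller QO for each block; see \cite{JMXH} and the survey in \cite[Section 1.2]{JCTY}. Jian, Chen, Tang and Yin \cite{JCTY} introduced the PFD-SQO method, whose iterates satisfy all the inequalities in (\ref{P}). Their main result has two parts. The first is global convergence \cite[Theorem 3.1]{JCTY}, accompanied by a complexity bound \cite[Theorem 3.2]{JCTY}. The second is superlinear convergence when the equality constraint is absent \cite[Theorem 4.4]{JCTY}, with a quadratic refinement \cite[Theorem 4.5]{JCTY}.

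Their proof is the only one known to us. Its global part bounds the multipliers by a contradiction argument in two cases. Its local part establishes, in turn, isolation of the KKT point, convergence of the iterates and multipliers, inclusions between several active sets, acceptance of the unit step in two cases, and uniform invertibility of a family of bordered matrices. Five auxiliary results are quoted from a monograph along the way.

\subsection{Contributions}

We prove all four theorems for the unchanged algorithm. Apart from calculus, we use only the optimality conditions of a convex QO and the closedness of finitely generated cones. The savings have three sources.

$\bullet$ The two multipliers of the coupling constraint are merged by taking their \emph{minimum}. This preserves complementarity, so split and unsplit steps need not be distinguished after Lemma \ref{step}.

$\bullet$ Limits are taken in normal vectors instead of multipliers. No bound on the multipliers is needed, and no matrix is inverted.

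$\bullet$ The local argument is run in the opposite order. The rate is proved first, along a subsequence. It forces the unit step, and the two together force convergence of the whole sequence.

Section 2 recalls the method. Section 3 treats global convergence and complexity, and Section 4 treats the rates.

{\bf Notations}: Norms are Euclidean, $\|d\|_Q^2=d^\top Qd$, and $\supp\nu=\{i:\nu_i\neq0\}$. The inequalities of (\ref{P}) define a polyhedron $\FF=\{u:Gu\leqslant g\}$. The rows $G_i$ are the \emph{coupling rows} of $(E\ F)$, followed by the \emph{block rows} $\pm(C_j\ 0)$ and $\pm(0\ D_j)$, one for each finite bound. Put
\[
I(u)=\{i:G_iu=g_i\},\qquad N(u)=\{G^\top\nu:\ \nu\geqslant0,\ \supp\nu\subseteq I(u)\}.
\]
There are only finitely many different cones $N(u)$, and each is closed. Directly from the definition,
\begin{equation}\label{normal}
p^\top(u'-u)\leqslant0\qquad\text{for all }p\in N(u),\ u'\in\FF .
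\end{equation}

\section{Algorithm design}

We restate the method of \cite{JCTY} in terms of the direction $d=(d^x,d^y)$. For $w=(u,\lambda)$, let
\[
\LL(w)=\Phi(u)-\lambda^\top R(u)+\tfrac\beta2\|R(u)\|^2 .
\]
Then $w$ is a KKT pair of (\ref{P}) exactly when
\[
u\in\FF,\qquad R(u)=0,\qquad -\nabla_u\LL(w)\in N(u).
\]
Any coefficient vector $\nu$ realizing the last inclusion is a multiplier for the inequalities.

Given $w_k$ with $u_k\in\FF$, choose symmetric matrices $H_k^x,H_k^y$ such that
\[
\mathcal H_k=\diag(H_k^x+\beta A^\top A,\ H_k^y+\beta B^\top B),\qquad
\hat{\mathcal H}_k=\diag(H_k^x,H_k^y)+\beta(A\ B)^\top(A\ B)
\]
are positive definite. The \emph{split subproblem} is
\begin{equation}\label{split}
\begin{array}{ll}
\min & \nabla_u\LL(w_k)^\top d+\frac12\|d\|^2_{\mathcal H_k}\\[2pt]
{\rm s.t.} & Ed^x\leqslant-(1-\frac c2)h(u_k),\quad Fd^y\leqslant-(1-\frac c2)h(u_k),\quad u_k+d\in\mathcal X\times\mathcal Y.
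\end{array}
\end{equation}
It separates into a QO in $d^x$ and a QO in $d^y$. Let $\mu_k^x,\mu_k^y\geqslant0$ be multipliers of its first two constraints, and let $\omega_k\geqslant0$ collect those of the block rows. The splitting is accepted if
\begin{equation}\label{test}
\min\{\|\mu_k^x\|,\|\mu_k^y\|\}\leqslant M,\qquad
\|\mu_k^x-\mu_k^y\|\leqslant M_1\big(\|d_k\|^{\tau_1}+M_2\|R(u_k)\|^{\tau_2}\big).
\end{equation}
Otherwise one solves the \emph{joint subproblem}
\begin{equation}\label{joint}
\min\big\{\nabla_u\LL(w_k)^\top d+\tfrac12\|d\|^2_{\hat{\mathcal H}_k}:\ u_k+d\in\FF\big\}.
\end{equation}
Both subproblems are strongly convex and have $d=0$ as a feasible point, so each has a unique solution.

\medskip
\noindent{\bf Algorithm 1 (PFD-SQO method \cite{JCTY})}
\begin{description}
\item[Step 0] Fix $\rho,\sigma\in(0,1)$, $c\in[0,1]$, $\beta,\xi,\tau_1,\tau_2,M,M_1>0$ and $M_2\geqslant0$. Take $u_0\in\FF$ and any $\lambda_0$, and set $k=0$.
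\item[Step 1] Compute the solution $d_k$ of (\ref{split}) and multipliers $(\mu_k^x,\mu_k^y,\omega_k)$.
\item[Step 2] If (\ref{test}) holds, put $Q_k=\mathcal H_k$ and $\bar t_k=1/(2-c)$, and skip Step 3.
\item[Step 3] Replace $d_k$ by the solution of (\ref{joint}). Let $\mu_k^x=\mu_k^y$ and $\omega_k$ be its multipliers for the coupling and block rows. Put $Q_k=\hat{\mathcal H}_k$ and $\bar t_k=1$.
\item[Step 4] Let $t_k$ be the largest $t\in\{\bar t_k\sigma^i:i=0,1,\dots\}$ with
\begin{equation}\label{armijo}
\LL(u_k+td_k,\lambda_k)\leqslant\LL(w_k)-\rho t\|d_k\|_{Q_k}^2.
\end{equation}
\item[Step 5] Put $u_{k+1}=u_k+t_kd_k$ and $\lambda_{k+1}=\lambda_k+\xi R(u_{k+1})$. Stop if $\epsilon_k:=\|(t_kd_k,R(u_{k+1}))\|$ is zero. Otherwise choose new matrices, increase $k$ and go to Step 1.
\end{description}

After Steps 2 and 3, the second inequality of (\ref{test}) always holds. With the minimum taken componentwise, define
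\[
\tilde u_k=u_k+d_k,\qquad \mu_k=\min\{\mu_k^x,\mu_k^y\},\qquad \nu_k=(\mu_k,\omega_k)\geqslant0,\qquad p_k=G^\top\nu_k .
\]

\begin{lemma}\label{step}
Let $u_k\in\FF$, and put $M_3=(\|E\|+\|F\|)M_1$. Then $u_k+\bar t_kd_k\in\FF$, and
\begin{gather}
\nabla_u\LL(w_k)^\top d_k\leqslant-\|d_k\|^2_{Q_k},\label{descent}\\
\supp\nu_k\subseteq I(u_k+\bar t_kd_k)\cup I(\tilde u_k),\label{support}\\
p_k=-\nabla_u\LL(w_k)-Q_kd_k-e_k,\quad\text{where}\quad
\|e_k\|\leqslant M_3\big(\|d_k\|^{\tau_1}+M_2\|R(u_k)\|^{\tau_2}\big).\label{pk}
\end{gather}
\end{lemma}

\begin{proof}
Since $d_k$ is optimal and $0$ is feasible, $(\nabla_u\LL(w_k)+Q_kd_k)^\top(0-d_k)\geqslant0$. This is (\ref{descent}). For a joint step, the other claims are the KKT conditions of (\ref{joint}), with $e_k=0$.

For a split step, adding the first two constraints of (\ref{split}) gives
\begin{equation}\label{add}
h(u_k+\bar t_kd_k)=h(u_k)+\tfrac1{2-c}(Ed_k^x+Fd_k^y)\leqslant0,
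\end{equation}
with equality in each row where both constraints are tight. As $\mathcal X\times\mathcal Y$ is convex and $\bar t_k\leqslant1$, we get $u_k+\bar t_kd_k\in\FF$. If $(\mu_k)_i>0$, both multipliers of row $i$ are positive, so that row of (\ref{add}) is an equality. A block row with a positive multiplier is active at $\tilde u_k$. This proves (\ref{support}). Finally, the stationarity condition of (\ref{split}) is the equation in (\ref{pk}) with
\[
e_k=\big(E^\top(\mu_k^x-\mu_k),\ F^\top(\mu_k^y-\mu_k)\big).
\]
Both $\|\mu_k^x-\mu_k\|$ and $\|\mu_k^y-\mu_k\|$ are at most $\|\mu_k^x-\mu_k^y\|$, so (\ref{test}) gives the bound on $e_k$.
\end{proof}

Thus the line search is finite and all iterates lie in $\FF$. If the algorithm stops, then $d_k=0$ and $R(u_k)=0$, and (\ref{support})--(\ref{pk}) show that $w_k$ is a KKT pair. From now on we suppose that it does not stop.

\section{Global convergence and iterative complexity}

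The following is Assumption 3.1 of \cite{JCTY}.

\begin{assumption}\label{A1}
The eigenvalues of all $\mathcal H_k$ and $\hat{\mathcal H}_k$ are at least some $\eta>0$. These matrices are bounded along every subsequence on which $w_k$ is bounded.
\end{assumption}

For an accumulation point $w_*=(u_*,\lambda_*)$, put $C_0=\LL(w_0)-\Phi(u_*)$ and $\mathcal N_0=\min\{\rho\eta,\xi\}$.

\begin{lemma}\label{small}
Let Assumption \ref{A1} hold, and let $w_k\to w_*$ along an infinite index set $K$. Then $R(u_*)=0$, $\mathcal N_0\sum_{k\geqslant0}\epsilon_k^2\leqslant C_0$, and $d_k\to0$ along $K$.
\end{lemma}

\begin{proof}
By (\ref{armijo}), the update of $\lambda_k$, and $t_k\leqslant1$,
\[
\LL(w_k)-\LL(w_{k+1})\geqslant\rho\eta t_k\|d_k\|^2+\xi\|R(u_{k+1})\|^2\geqslant\mathcal N_0\epsilon_k^2>0 .
\]
So $\LL(w_k)$ decreases strictly to $\LL(w_*)$, and $\mathcal N_0\sum\epsilon_k^2\leqslant\LL(w_0)-\LL(w_*)$. In particular $\epsilon_k\to0$. Hence $R(u_*)=0$ and $\LL(w_*)=\Phi(u_*)$.

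The rest is the standard backtracking argument. If $t_k=\bar t_k$, then $t_k\geqslant\frac12$ and $\|d_k\|\leqslant2\epsilon_k$. Otherwise $t_k/\sigma$ violates (\ref{armijo}). The mean value theorem then gives a point $\zeta_k$ with $\|\zeta_k-u_k\|\leqslant\epsilon_k/\sigma$ and $\nabla_u\LL(\zeta_k,\lambda_k)^\top d_k>-\rho\|d_k\|_{Q_k}^2$. Subtracting (\ref{descent}) yields
\[
(1-\rho)\eta\|d_k\|\leqslant\|\nabla_u\LL(\zeta_k,\lambda_k)-\nabla_u\LL(u_k,\lambda_k)\|.
\]
Both bounds on $\|d_k\|$ tend to zero along $K$, since $\nabla_u\LL$ is continuous at $w_*$.
\end{proof}

\begin{theorem}[Global convergence]\label{global}
Let Assumption \ref{A1} hold, and let $w_k\to w_*$ along $K$.

{\bf(i)} $w_*$ is a KKT pair of (\ref{P}), and $p_k\to p_*:=-\nabla_u\LL(w_*)$ along $K$.

{\bf(ii)} If the rows $G_i$, $i\in I(u_*)$, are linearly independent, then $(\mu_k^x,\mu_k^y,\omega_k)\to(\mu_*,\mu_*,\omega_*)$ along $K$, where $(w_*,\mu_*,\omega_*)$ is a primal-dual KKT solution.
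\end{theorem}

\begin{proof}
(i) Lemma \ref{small} and (\ref{pk}) show that $u_*$ is feasible and that $p_k\to p_*$. Both points in (\ref{support}) tend to $u_*$, so $\supp\nu_k\subseteq I(u_*)$ for large $k\in K$. Hence $p_k$ lies in the closed cone $N(u_*)$, and so does $p_*$.

(ii) The nonzero entries of $\nu_k$ are now coordinates of the convergent vector $p_k$ in a fixed independent family. So $\nu_k$ converges to a vector $\nu_*=(\mu_*,\omega_*)\geqslant0$ supported in $I(u_*)$, with $G^\top\nu_*=p_*$. By (\ref{test}), $\mu_k^x-\mu_k^y\to0$, so both vectors tend to $\mu_*$.
\end{proof}

The independence in (ii) is Assumption 3.2 of \cite{JCTY}, so (ii) gives Theorem 3.1 there. The complexity bound follows by the same summation as in \cite{JCTY}.

\begin{theorem}[Complexity]
Let Assumption \ref{A1} hold, and let $\{w_k\}$ have an accumulation point. Then $\min_{j\leqslant k}\epsilon_j\leqslant\sqrt{C_0/(\mathcal N_0(k+1))}$ for all $k$. Hence, for any $\epsilon>0$, both $\epsilon_j$ and the relative error $\epsilon_j/(1+\|(u_j,b)\|)$ fall below $\epsilon$ within $\lfloor C_0/(\mathcal N_0\epsilon^2)\rfloor+1$ iterations.
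\end{theorem}

\begin{proof}
By Lemma \ref{small}, $\mathcal N_0(k+1)\min_{j\leqslant k}\epsilon_j^2\leqslant C_0$.
\end{proof}

\section{Superlinear and quadratic rates of convergence}

As in \cite[Theorems 4.4 and 4.5]{JCTY}, throughout this section the equality constraint is absent and
\[
c=1,\qquad \rho<\tfrac12,\qquad \tau_1>1 .
\]
Thus $\LL=\Phi$, $Q_k=\diag(H_k^x,H_k^y)$ and $\bar t_k=1$. Lemma \ref{step} now gives
\begin{equation}\label{inexact}
\tilde u_k\in\FF,\qquad p_k=-\nabla\Phi(u_k)-Q_kd_k-e_k\in N(\tilde u_k),\qquad \|e_k\|\leqslant M_3\|d_k\|^{\tau_1}.
\end{equation}

\begin{assumption}\label{A2}
{\bf(i)} $\Phi$ is twice continuously differentiable near an accumulation point $u_*$ of $\{u_k\}$, and $z^\top\nabla^2\Phi(u_*)z>0$ for every nonzero $z$ in the critical cone
\[
\mathcal C=\{z:\ \nabla\Phi(u_*)^\top z=0,\ \ G_iz\leqslant0\ \text{ for } i\in I(u_*)\}.
\]

{\bf(ii)} Write $W_k=\nabla^2\Phi(u_k)$. Along every subsequence on which $u_k\to u_*$,
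\[
\delta_k:=\max\{z^\top(W_k-Q_k)d_k:\ z\in\mathcal C,\ \|z\|\leqslant1\}=o(\|d_k\|).
\]
\end{assumption}

Part (ii) is the projected Dennis--Mor\'e condition of \cite{Bo,FIS}. We first check that nothing is lost by using these hypotheses.

\begin{remark}\label{compare}\rm
Under Assumption \ref{A1}, Assumptions 4.1 and 4.2 of \cite{JCTY} imply Assumption \ref{A2} above. They require bounded iterates, $C^2$ data, independent active rows at $u_*$, and positive definiteness of $\nabla^2\Phi(u_*)$ on
\[
M_*=\{z:G_iz=0\text{ for }i\in\supp\nu_*\},
\]
where $\nu_*$ is the multiplier at $u_*$. They also require one of the following:

(a) $\|(W_k-Q_k)d_k\|=o(\|d_k\|)$;

(b) $\|P_k(W_k-Q_k)d_k\|=o(\|d_k\|)$ and $\supp\nu_*=I(u_*)$.

\noindent Here $P_k$ is the orthogonal projector onto the null space of the rows that are tight in the subproblem, a coupling row of (\ref{split}) being counted when it is tight in both blocks. By (\ref{add}), all these rows are active at $\tilde u_k$.

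For $z\in\mathcal C$, the terms of $\sum_i(\nu_*)_iG_iz=-\nabla\Phi(u_*)^\top z=0$ are nonpositive, so all vanish. Thus $\mathcal C\subseteq M_*$, which gives (i). In case (a), $\delta_k\leqslant\|(W_k-Q_k)d_k\|$. In case (b), take a subsequence with $u_k\to u_*$. By Lemma \ref{small}, eventually $I(\tilde u_k)\subseteq I(u_*)=\supp\nu_*$. Then $P_k$ fixes every vector of $M_*$, so $\delta_k\leqslant\|P_k(W_k-Q_k)d_k\|$. This gives (ii).

Assumption 4.3 of \cite{JCTY} asks for $C^3$ data and for $O(\|d_k\|^2)$ in (a) or (b). The same inequalities then give $\delta_k=O(\|d_k\|^2)$, as required in Theorem \ref{quadratic} below.
\end{remark}

Put
\[
a_k=\|u_k-u_*\|,\qquad z_k=\tilde u_k-u_*,\qquad
\varphi_k=\nabla\Phi(u_*)-\nabla\Phi(u_k)-W_k(u_*-u_k).
\]
Every $a_k$ is positive, because $\Phi(u_k)$ decreases strictly to $\Phi(u_*)$.

\begin{lemma}\label{local}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $u_k\to u_*$ along $K$. Then, along $K$,
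\begin{equation}\label{rate}
\|z_k\|=O\big(\delta_k+\|d_k\|^{\tau_1}+\|\varphi_k\|\big),\qquad \|z_k\|=o(a_k),\qquad \|d_k\|/a_k\to1 .
\end{equation}
Moreover, $t_k=1$ for all large $k\in K$.
\end{lemma}

\begin{proof}
Throughout, $k\in K$ is large. By Theorem \ref{global}(i), $p_k\to p_*=-\nabla\Phi(u_*)\in N(u_*)$. The cones $N(u)$ that miss $p_*$ are closed and finite in number, so they also miss $p_k$. Since $p_k\in N(\tilde u_k)$, it follows that
\begin{equation}\label{face}
p_*\in N(\tilde u_k).
\end{equation}
Applying (\ref{normal}) to $p_*$ at $u_*$ and at $\tilde u_k$ gives $p_*^\top z_k=0$. As $\tilde u_k$ is feasible, $z_k\in\mathcal C$.

\emph{The rate.} By (\ref{normal}) again, $p_k^\top z_k\geqslant0$. Using (\ref{inexact}) and $u_*-u_k=d_k-z_k$, we obtain the monotonicity inequality
\[
0\leqslant z_k^\top(p_k-p_*)=z_k^\top\big[(W_k-Q_k)d_k-e_k+\varphi_k-W_kz_k\big].
\]
By compactness and continuity, there is $\kappa>0$ independent of $k$ with $z^\top W_kz\geqslant\kappa\|z\|^2$ on $\mathcal C$. Therefore
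\[
\kappa\|z_k\|\leqslant\delta_k+\|e_k\|+\|\varphi_k\|,
\]
which is the first estimate in (\ref{rate}). Since $d_k\to0$, the right side is $o(\|d_k\|)+o(a_k)$. The other two estimates follow because $\big|\|d_k\|-a_k\big|\leqslant\|z_k\|$.

\emph{The unit step.} By (\ref{rate}), $\nabla\Phi(\tilde u_k)=-p_*+O(\|z_k\|)=-p_*+o(\|d_k\|)$. By (\ref{face}) and (\ref{normal}), $p_*^\top d_k\geqslant0$. The trapezoidal rule for a $C^2$ function and (\ref{descent}) now give
\begin{align*}
\Phi(\tilde u_k)-\Phi(u_k)
&=\tfrac12\nabla\Phi(u_k)^\top d_k+\tfrac12\nabla\Phi(\tilde u_k)^\top d_k+o(\|d_k\|^2)\\
&\leqslant-\tfrac12\|d_k\|_{Q_k}^2+o(\|d_k\|^2).
\end{align*}
Since $\rho<\frac12$ and $\|d_k\|^2_{Q_k}\geqslant\eta\|d_k\|^2$, the test (\ref{armijo}) accepts $t=1$.
\end{proof}

\begin{theorem}[Superlinear convergence]\label{superlinear}
Let Assumptions \ref{A1} and \ref{A2} hold. Then $u_k\to u_*$, $t_k=1$ for all large $k$, and
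\[
\|u_{k+1}-u_*\|=o(\|u_k-u_*\|).
\]
\end{theorem}

\begin{proof}
Let $K=\{k:a_k=\min_{j\leqslant k}a_j\}$. Since $a_k>0$ and $\liminf a_k=0$, the set $K$ is infinite and $u_k\to u_*$ along it. For large $k\in K$, Lemma \ref{local} gives $t_k=1$ and $a_{k+1}=\|z_k\|<a_k$, so $k+1\in K$. Thus $K$ contains all large integers, and Lemma \ref{local} applies to the whole sequence.
\end{proof}

\begin{theorem}[Quadratic convergence]\label{quadratic}
Suppose in addition that $\nabla^2\Phi$ is Lipschitz continuous near $u_*$, that $\tau_1\geqslant2$, and that $\delta_k=O(\|d_k\|^2)$. Then
\[
\|u_{k+1}-u_*\|=O(\|u_k-u_*\|^2).
\]
\end{theorem}

\begin{proof}
Now $\|\varphi_k\|=O(a_k^2)$. By Theorem \ref{superlinear} and (\ref{rate}), $a_{k+1}=\|z_k\|=O(\|d_k\|^2+a_k^2)=O(a_k^2)$ for large $k$.
\end{proof}

By Remark \ref{compare}, these two theorems contain Theorems 4.4 and 4.5 of \cite{JCTY}. When the active rows are independent, as assumed there, Theorem \ref{global}(ii) also gives convergence of the whole multiplier sequence.

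\section{Conclusions and Perspectives}

The global convergence, complexity bound and two rates of the PFD-SQO method follow from three short lemmas. Linear independence is used only to make the multipliers converge. Strict complementarity, boundedness of the whole sequence, and the first inequality of the test (\ref{test}) are not used at all.

Two limitations are shared with \cite{JCTY}: the global theorem does not assert that an accumulation point exists, and the rates concern problems without the equality constraint. The preparatory results \cite[Theorems 4.1--4.3]{JCTY} on strong convergence and unit steps are also stated there with equality constraints. Our proof bypasses them, and we have not reproved them in that setting. Obtaining a fast rate with equality constraints, perhaps with a different update of $\lambda_k$, is a natural next question.

\begin{thebibliography}{99}
\bibitem{Bo} J.~F. Bonnans, Local analysis of Newton-type methods for variational inequalities and nonlinear programming, \emph{Appl. Math. Optim.} 29 (1994), 161--186.
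\bibitem{BM} J.~V. Burke and J.~J. Mor\'e, Exposing constraints, \emph{SIAM J. Optim.} 4 (1994), 573--595.
\bibitem{DM} J.~E. Dennis and J.~J. Mor\'e, A characterization of superlinear convergence and its application to quasi-Newton methods, \emph{Math. Comp.} 28 (1974), 549--560.
\bibitem{Fa} F. Facchinei, Minimization of SC$^1$ functions and the Maratos effect, \emph{Oper. Res. Lett.} 17 (1995), 131--137.
\bibitem{FIS} D. Fern\'andez, A.~F. Izmailov and M.~V. Solodov, Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization, \emph{SIAM J. Optim.} 20 (2010), 3312--3334.
\bibitem{JCTY} J. Jian, W. Chen, C. Tang and J. Yin, A partially feasible distributed SQO method for two-block general linearly constrained smooth optimization, arXiv:2309.14835 (2023).
\bibitem{JMXH} J. Jian, G. Ma, X. Xu and D. Han, Monotone splitting SQP algorithms for two-block nonconvex optimization problems with general linear constraints and applications, arXiv:2301.12675 (2023).
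\bibitem{LW} C.-P. Lee and S.~J. Wright, Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions, arXiv:2602.10470 (2026).
\bibitem{Sa} M.~E. Sarabi, Primal superlinear convergence of SQP methods in piecewise linear-quadratic composite optimization, arXiv:2007.06187 (2020).
\bibitem{WWH} Y. Wu, Y. Wang and Y. Hu, On primal superlinear convergence of stabilized sequential quadratic programming, arXiv:2611.36313 (2026).
\end{thebibliography}

\end{document}
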